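# Optimal Instruments and Exact Minimax Risk for Individualized Treatment Rules with Categorical Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an individualized treatment rule can choose among $k$ treatments when confounding is unmeasured and the instrumental variable has $m$ levels. We minimize the worst-case oracle risk over all instruments and all learners. The minimum converges to an explicit constant $V(k,m)$, which is zero for $k\le m$ and at least $1/4$ for $k>m$. An optimal instrument divides the treatments as evenly as possible among its levels. This follows from a general theorem, proved with a maximum Nash welfare allocation, that every instrument is dominated by one whose levels share no treatment. We also find the exact order of the remaining statistical error for $s$-smooth regressions in $d$ covariates. It is $n^{-s/(2s+d)}$ for $k\le m$, and it drops to the noiseless rate $n^{-s/d}$ for $k\ge m+2$. The case $k=m+1\ge3$ is critical, with rate $n^{-s/d}+(n\log n)^{-2s/(2s+d)}$. Deterministic rules computed from the observed law cannot attain $V(k,m)$ when $k>m$: their best guarantee is exactly $1-1/\lceil k/m\rceil$.

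## 1 Introduction

An individualized treatment rule (ITR) selects a treatment from a subject's covariates. A standard way to judge a learned rule is its maximum expected regret, the worst-case shortfall relative to an oracle that knows the best treatment for each covariate value (Manski, 2004).

Under unmeasured confounding, an instrumental variable (IV) in general only bounds the mean potential outcomes (Manski, 1990; Balke and Pearl, 1997; Song et al., 2024). Pu and Zhang (2021), Cui (2021), D'Adamo (2021) and Ben-Michael (2025) choose rules from such bounds. Hruza et al. (2026) treat $k$ categorical treatments. Their simulations show performance collapsing once $k$ exceeds the number $m$ of instrument levels. They attribute this to wide bounds, recommend having enough levels, and leave randomized rules for future work. Their convergence theorem compares the learned rule with the best deterministic rule for the given bounds. It does not say how much of the collapse is unavoidable, or whether another instrument or learner would do better.

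The closest decision theory takes the identifying information as given. Manski (2007) and Stoye (2007a) derive randomized minimax regret rules for known intervals. For two treatments, Stoye (2007b, 2012), Yata (2021) and Montiel Olea et al. (2023, 2026) include sampling error, and Stoye (2007b) shows that additional observations can become worthless at a finite sample size. A recent preprint (arXiv:2612.27973) designs encouragement experiments to shorten confidence intervals.

In this paper we optimize over the instrument and the learner together. For $k>m$, write $k=qm+r$ with $q\ge1$ and $1\le r\le m$, and define

$$
V(k,m)=\begin{cases}\dfrac{q}{q+1}\Big(1-\dfrac1{r(q+1)}\Big), & r(q+1)\ge 2q^2,\\[2ex] \dfrac14\Big(k-m-\dfrac{(k-2)^2}{r(q+1)^2/q+(m-r)q^2/(q-1)}\Big), & r(q+1)<2q^2.\end{cases}\tag{1}
$$

Set $V(k,m)=0$ for $k\le m$. Our main result, Theorem 3, shows that the optimal worst-case risk converges to $V(k,m)$ and gives the order of the difference, including its logarithmic factor.

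Section 2 describes the model. Section 3 compares deterministic and randomized decisions. Section 4 reduces arbitrary instruments to partitions of the treatments. Section 5 gives the learner and the minimax theorems. Section 6 lists numerical values, and Section 7 discusses limitations. All proofs are in the appendices.

## 2 Problem Setup

### 2.1 Notation

We observe $n$ independent copies of $(X,Z,A,Y)$, with covariates $X\in[0,1]^d$, instrument $Z\in\{1,\dots,m\}$ and treatment $A\in\mathcal A=\{1,\dots,k\}$, where $d,m\ge1$ and $k\ge2$. There are potential treatments $A(z)$ and potential outcomes $Y(a)\in[0,1]$ such that

$$A=A(Z),\qquad Y=Y(A),\qquad Z\perp\big(A(\cdot),Y(\cdot)\big)\mid X .$$

Our lower bounds use only the outcomes 0 and 1. The results therefore also hold for any categorical outcome whose worst and best categories are scored 0 and 1.

**Assumption 1 (First stage).** $P(A(z)=a\mid X)=\pi_z(a)$, where $\pi=(\pi_1,\dots,\pi_m)$ is known.

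**Assumption 2 (Overlap).** $X$ has a density bounded below by $c_0$, and $P(Z=z\mid X)\ge c_0$ for all $z$. Here $0<c_0\le1/m$ is fixed.

**Assumption 3 (Smoothness).** Each function $x\mapsto \mathbb E[Y\mathbf 1\{A=a\}\mid Z=z,X=x]$ has Hölder norm of order $s>0$ at most $C_0$. Here $C_0\ge1$ is fixed.

Only observable regressions are assumed smooth. Let $\mathcal P(\pi)$ be the class of causal models satisfying these assumptions. With $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$, the **oracle risk** of a policy $g:[0,1]^d\to\mathcal A$ is

$$\mathcal R^*(g)=\mathbb E\big[\max_a\mu_a(X)-\mu_{g(X)}(X)\big].$$

A learner maps the sample and an independent random seed to a policy $\hat g$. We study

$$\mathcal M_n(\pi)=\inf_{\hat g}\sup_{P\in\mathcal P(\pi)}\mathbb E_P\,\mathcal R^*(\hat g),\qquad \mathcal M_n(k,m)=\inf_\pi\mathcal M_n(\pi).$$

We write $\Delta$ for the probability simplex on $\mathcal A$ and $\iota_a$ for the point mass at $a$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for all large $n$.

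### 2.2 Partial Identification

The **take-up** of treatment $a$ is $t_a=\max_z\pi_z(a)$. Let $z_a$ attain this maximum, and put

$$w_a=1-t_a,\qquad L_a(x)=\mathbb E[Y\mathbf 1\{A=a\}\mid Z=z_a,X=x],\qquad U_a(x)=L_a(x)+w_a.$$

Splitting the population according to whether $A(z_a)=a$ gives $L_a\le\mu_a\le U_a$ (Manski, 1990). These bounds need not be sharp. Our learner uses only them, while our lower bounds apply to all learners.

## 3 Treatment Choice from Bounds

### 3.1 Deterministic Rules

Hruza et al. (2026) target the rule $g^*(x)\in\arg\min_a\{\max_{b\ne a}U_b(x)-L_a(x)\}$. Let $w_{(1)}\ge w_{(2)}$ be the two largest widths.

**Proposition 3.1.** *For every $\pi$, the smallest worst-case oracle risk over $\mathcal P(\pi)$ of a deterministic policy computed from the observed law is $(w_{(1)}+w_{(2)})/2$. It is attained by $g^*$, using the bounds above or any narrower valid bounds. Its minimum over $\pi$ is $1-1/\lceil k/m\rceil$.*

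### 3.2 Randomized Rules

If the treatment is drawn from $\delta\in\Delta$, the largest oracle loss over $\mu\in\prod_a[L_a,L_a+w_a]$ is

$$\mathcal L(\delta,L)=\max_b\{L_b+w_b(1-\delta_b)\}-\delta\cdot L .$$

This is the criterion that Stoye (2007a) minimizes for given intervals. We need its worst case over the positions of the intervals, which is governed by a weighted Gini index:

$$\Gamma_w(\delta)=\sum_aw_a\delta_a(1-\delta_a),\qquad G(w)=\max_{\delta\in\Delta}\Gamma_w(\delta).$$

**Lemma 3.2.** *Let $0\ne w\in[0,1]^k$, and let $\rho$ maximize $\Gamma_w$, with support $S$. Then $|S|\ge2$, and for some $\lambda\in[0,1)$,*

$$w_a(1-2\rho_a)=\lambda\ \ (a\in S),\qquad w_j\le\lambda\ \ (j\notin S),\qquad G(w)=\lambda+\sum_aw_a\rho_a^2.\tag{2}$$

*If at least two widths are positive, then $\rho$ is unique, $S=\{a:w_a>\lambda\}$, and*

$$\sum_{a:\,w_a>0}\Big(1-\frac\lambda{w_a}\Big)_+=2,\qquad G(w)=\frac14\Big(\sum_{a\in S}w_a-\frac{(|S|-2)^2}{\sum_{a\in S}1/w_a}\Big).\tag{3}$$

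We call a treatment **active** if it lies in $S$. We call $j$ **critical** if $j\notin S$ and $w_j=\lambda$.

**Proposition 3.3.** *Let $\delta^*(L)$ maximize the concave function $\sum_a(\delta_aU_a-w_a\delta_a^2/2)$ over $\Delta$, where $U=L+w$. Then*

$$\mathcal L(\delta^*(L),L)=\Gamma_w(\delta^*(L))\le G(w).$$

*More generally, let $L(x),U(x)$ be valid bounds in any causal model. Suppose that estimates $\hat L(x)\le\hat U(x)$ have error at most $\varepsilon(x)$ in every coordinate. The rule computed from these estimates has expected oracle risk at most $\mathbb E\,G(U(X)-L(X))+4\,\mathbb E\,\varepsilon(X)$.*

The map $\delta^*$ is a weighted version of the sparsemax of Martins and Astudillo (2016).

## 4 Partition Instruments

Lower bounds depend on how many subjects would take each treatment at some level of the instrument.

**Definition 4.1.** A vector $e\in[0,1]^k$ is a **cover** of $\pi$ if there are jointly distributed variables $A(z)\sim\pi_z$ and a random set $T\subseteq\mathcal A$ such that $A(z)\in T$ for all $z$ and $P(a\in T)=e_a$ for all $a$. The first stage is **nestable** if its take-up vector $t$ is a cover.

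Nestability means that $\pi$ is compatible with the generalized monotonicity of Bai et al. (2024). Every binary instrument is nestable, by maximal coupling. In general it can fail. If three levels are uniform on the three pairs from three treatments, then $\sum_at_a=3/2$, but every subject takes at least two different treatments. Overlapping levels can thus reveal more than the take-up suggests. The next theorem shows that no design gains from this.

A **partition vector** is a vector $e\ge0$ that sums to one on each block of a partition of $\mathcal A$ into nonempty sets $B_1,\dots,B_m$. It defines the nestable first stage $\pi^e_z(a)=e_a\mathbf 1\{a\in B_z\}$.

**Theorem 1.** *Let $k\ge m$. Every first stage $\pi$ with $m$ levels is covered by a partition vector $e$.*

*Moreover, consider the model without covariates. For each observed law $P'$ with first stage $\pi^e$ there is an observed law $P$ with first stage $\pi$ such that every $k$-tuple of marginal laws of $Y(1),\dots,Y(k)$ compatible with $P'$ is compatible with $P$.*

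Given $P'$, one can form $P$ and apply any procedure designed for $\pi$. Hence, when the observed law is known, $\pi^e$ has minimax risk no larger than $\pi$ for every loss that depends on the marginal laws of the potential outcomes.

The partition in the proof maximizes $\prod_z\pi_z(B_z)$. The single-item exchange argument for this product is familiar from fair division (Caragiannis et al., 2019). Here it supplies the inequalities needed for a coupling.

For $k=qm+r>m$, the **balanced instrument** has $r$ blocks of size $q+1$ and $m-r$ blocks of size $q$, and is uniform on each block. Let $w^*$ be its width vector.

**Proposition 4.2.** *Let $k>m$. Then $G(w^*)=V(k,m)$, and $G(1-e)\ge V(k,m)$ for every partition vector $e$. The balanced instrument has a critical treatment if and only if $k=m+1\ge3$.*

## 5 Theoretical Properties

### 5.1 The Learner

Expected oracle risk depends on $\hat g(x)$ only through its distribution. Sampling noise can therefore supply the randomization that partial identification calls for. What matters is bias, provided the estimated treatment probabilities stay in the simplex. As in a Bernoulli factory (Keane and O'Brien, 1994), we produce a draw with nearly the right probabilities without estimating them accurately.

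Suppose that at least two widths are positive, and let $\rho,S,\lambda$ be as in Lemma 3.2. Put $\kappa=(\sum_{a\in S}1/w_a)^{-1}$, and write $\bar u=\kappa\sum_{a\in S}u_a/w_a$ for $u\in\mathbb R^S$. Define the following affine functions of $L$:

$$M_a=L_a+\frac{w_a}2,\qquad D_a=M_a-\bar M\quad(a\in S),\qquad y_j=L_j-\bar M+\frac\lambda2\quad(j\notin S).$$

Let $\Phi(L)$ be the largest of the numbers $|D_a|$ and $y_j-\lambda+w_j$. The hardest problems have $\Phi(L)=0$. Near them we use the rule $\delta(u,\gamma)$ given by

$$\delta_a=\rho_a+\frac{u_a-\bar u-\kappa\sum_{j\notin S}\gamma_j}{w_a}\quad(a\in S),\qquad \delta_j=\gamma_j\quad(j\notin S).$$

Its entries sum to one. Fix $\gamma_0\in(0,1]$ so that $\delta(u,\gamma)\in\Delta$ whenever $|u_a|\le\gamma_0$ and $0\le\gamma_j\le\gamma_0$ for all $a,j$.

**Algorithm 1** (treatment at $x$; the constants are specified in the proof of Theorem 2).

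1. Split the sample into three parts. Use the first to compute a pilot estimate $\hat L$ of $L(x)$.
2. If $\Phi(\hat L)\ge\eta$, draw the treatment from $\delta^*(\hat L)$ and stop.
3. For $a\in S$, use the second part to form a fixed number of random signs whose mean is nearly proportional to $D_a$. Let $\hat u_a$ be their rescaled majority vote.
4. For noncritical $j\notin S$, set $\hat\gamma_j=\gamma_0\mathbf 1\{y_j(\hat L)\ge(\lambda-w_j)/2\}$. For critical $j$, use the third part to set $\hat\gamma_j=\gamma_0\phi_j$, where $\phi_j$ is the test of Lemma A.2 applied to signs for $y_j$.
5. Draw the treatment from $\delta(\hat u,\hat\gamma)$.

### 5.2 Minimax Risk

**Theorem 2.** *Let $\pi$ have at least two positive widths. Put $\varepsilon_n=n^{-s/d}$ if no treatment is critical, and $\varepsilon_n=n^{-s/d}+(n\log n)^{-2s/(2s+d)}$ otherwise. Then Algorithm 1 satisfies*

$$\sup_{P\in\mathcal P(\pi)}\mathbb E_P\,\mathcal R^*(\hat g)\le G(w)+O(\varepsilon_n).$$

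*If $\pi$ is also nestable and all take-ups are positive, then $\mathcal M_n(\pi)-G(w)\asymp\varepsilon_n$.*

The next theorem optimizes over all first stages, including those that are not nestable or that change with $n$.

**Theorem 3.** *For all $k\ge2$, $m\ge1$, $s>0$ and $d\ge1$,*

$$
\mathcal M_n(k,m)-V(k,m)\asymp\begin{cases}n^{-s/(2s+d)}, & k\le m,\\ n^{-s/d}+(n\log n)^{-2s/(2s+d)}, & k=m+1\ge3,\\ n^{-s/d}, & k\ge m+2\ \text{ or }\ m=1.\end{cases}
$$

*For $k>m$, the upper bound is attained by Algorithm 1 with the balanced instrument.*

The first line is the classical regression rate (Tsybakov, 2009) and is included for comparison. The last is the rate for recovering a function from noiseless observations (compare Kohler and Krzyżak, 2013). It is faster than $1/n$ when $s>d$. In the critical case, the second term dominates exactly when $s>d/2$.

## 6 Numerical Values

The table gives the exact limits for $m=3$, the number of levels in the simulations of Hruza et al. (2026). They are worst-case values, not predictions for that data generating process.

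| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Deterministic rules | 0 | 1/2 | 1/2 | 1/2 | 2/3 | 2/3 | 2/3 |
| All learners | 0 | 1/4 | 3/8 | 5/12 | 1/2 | 29/52 | 16/27 |

For $m<k\le2m$, formula (1) reads $V(k,m)=\frac12-\frac1{4(k-m)}$. One missing level thus costs a quarter of the outcome range, however large $m$ is.

## 7 Discussion

In the worst case, the collapse at $k>m$ cannot be removed by sharper bounds, more data or a better first stage. Randomization reduces it, by half when one level is missing. Above the identification floor, the cost of learning is of smaller order than in a point-identified problem.

Three limitations remain. First, the exact rates assume a known first stage that does not vary with the covariates. Proposition 3.3 covers estimated and covariate-dependent bounds, but only with the plug-in error. Second, for a particular first stage that is not nestable we have not determined the limit of $\mathcal M_n(\pi)$. We only place it between $\max_eG(1-e)$, taken over covers, and $G(w)$. Third, the constants in the rates depend on $k$ and $m$ and have not been optimized.

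## References

- Artstein, Z. (1983). Distributions of random sets and random selections. *Israel J. Math.* 46.
- Bai, Y., Huang, S., Moon, S., Shaikh, A. and Vytlacil, E. (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.
- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.
- Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A., Shah, N. and Wang, J. (2019). The unreasonable fairness of maximum Nash welfare. *ACM Trans. Econ. Comput.* 7.
- Cui, Y. (2021). Individualized decision making under partial identification. *Harvard Data Science Review* 3.
- D'Adamo, R. (2021). Orthogonal policy learning under ambiguity. arXiv:2111.10904.
- *Designing encouragement experiments under partial identification* (2026). arXiv:2612.27973.
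- Hruza, J., Morzywołek, P., Zeitler, J., Bhatt, S. and Sachs, M. (2026). Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statist. Probab. Lett.* 83.
- Manski, C. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.
- Manski, C. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.
- Manski, C. (2007). Minimax-regret treatment choice with missing outcome data. *J. Econometrics* 139.
- Martins, A. and Astudillo, R. (2016). From softmax to sparsemax. *ICML*.
- Montiel Olea, J. L., Qiu, C. and Stoye, J. (2023). Decision theory for treatment choice problems with partial identification. arXiv:2312.17623.
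- Montiel Olea, J. L., Qiu, C. and Stoye, J. (2026). Local asymptotics for treatment choice with partial identification. arXiv:2608.09027.
- Pu, H. and Zhang, B. (2021). Estimating optimal treatment rules with an instrumental variable. *JRSS B* 83.
- Song, Y., Guo, F. R., Chan, K. C. G. and Richardson, T. (2024). The categorical instrumental variable model. arXiv:2405.09510.
- Stoye, J. (2007a). Minimax regret treatment choice with incomplete data and many treatments. *Econometric Theory* 23.
- Stoye, J. (2007b). Minimax regret treatment choice with finite samples and missing outcome data. *ISIPTA*.
- Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. *J. Econometrics* 166.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Yata, K. (2021). Optimal decision rules under partial identification. arXiv:2111.04926.

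## Appendix A. Additional Results

Positive constants $c,C$ may change from line to line. They never depend on $n$, $x$ or $P$.

**Lemma A.1.** *For every $x$ and every integer $1\le N\le n/3$, a third of the sample yields i.i.d. vectors $\xi_1,\dots,\xi_N$ with $\|\xi_i\|_\infty\le C$ and $\|\mathbb E\xi_i-L(x)\|_\infty\le C(N/n)^{s/d}$.*

**Lemma A.2.** *Fix $K\ge1$. For sufficiently small $\epsilon>0$, let $N=\lceil 8/(\epsilon^2\log(1/\epsilon))\rceil$. There is a function $\phi:\{-1,1\}^N\to[0,1]$ such that, for i.i.d. signs with any mean $v\in[-1,1]$,*

$$\tfrac12\min\{1,K(v+\epsilon)\}\le\mathbb E\phi\le K\epsilon\exp(v/\epsilon).$$

**Lemma A.3.** *In the setting of Section 5.1, if $L\in[0,1]^k$ and $\delta(u,\gamma)\in\Delta$, then*

$$\mathcal L(\delta(u,\gamma),L)-G(w)\le C\|u-D\|_\infty-\|D\|_\infty^2+\sum_{j\notin S}\big\{(y_j-\lambda+w_j-\kappa\gamma_j)_+-\gamma_jy_j\big\}.$$

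For a maximizer $\rho$ of $\Gamma_{1-e}$, write $\chi(e,\rho)=\max_ae_a\rho_a(1-\rho_a)$.

**Lemma A.4.** *Let $e\ne(1,\dots,1)$ be a cover of $\pi$, and let $\rho$ maximize $\Gamma_{1-e}$, with support $S$.*

*(a) $\mathcal M_n(\pi)\ge G(1-e)+c\,\chi(e,\rho)^{1+s/d}n^{-s/d}$, where $c$ depends only on $s$ and $d$.*

*(b) If $j$ is critical for $1-e$ and $\rho$, then $\mathcal M_n(\pi)\ge G(1-e)+c\,(n\log n)^{-2s/(2s+d)}$ for $n\ge n_0$. Here $c$ and $n_0$ depend only on $s$, $d$, $e_j$ and $\min_{a\in S}\rho_a$.*

**Lemma A.5.** *For $k>m$ there is $c>0$ such that $G(1-e)-V(k,m)+\chi(e,\rho)\ge c$ for every partition vector $e$ and every maximizer $\rho$ of $\Gamma_{1-e}$.*

## Appendix B. Proofs

All lower bounds use the following **canonical model**. Take a coupling $(T,A(\cdot))$ that witnesses a cover $e$, and measurable maps $\theta:[0,1]^d\to[0,1]^k$ and $b:[0,1]^d\to\mathcal A$. Let $X$ and $Z$ be uniform, with $X$, $Z$ and $(T,A(\cdot))$ independent. Given these, draw $Y(a)\sim\mathrm{Bernoulli}(\theta_a(X))$ for $a\in T$, and set $Y(a)=\mathbf 1\{a=b(X)\}$ for $a\notin T$. Then

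$$\mu_a(x)=e_a\theta_a(x)+(1-e_a)\mathbf 1\{a=b(x)\}.\tag{4}$$

Since $A\in T$, the data satisfy $A\mid X,Z\sim\pi_Z$ and $Y\mid X,Z,A\sim\mathrm{Bernoulli}(\theta_A(X))$. The observed law therefore depends on neither $b$ nor the coupling, and this remains true if the coupling varies with $x$. The model lies in $\mathcal P(\pi)$ whenever each $\theta_a$ has Hölder norm at most one.

### Proof of Proposition 3.1

Fix $x$, and let $a$ and $b$ have the two largest upper bounds. The criterion minimized by $g^*$ takes the values $U_b-L_a$ and $U_a-L_b$ at $a$ and $b$. Their sum is at most $w_{(1)}+w_{(2)}$. The oracle loss of $g^*(x)$ is at most the positive part of the smaller value, which proves the upper bound.

For the lower bound, label the treatments so that $w_1\ge w_2\ge\cdots$, and take $\theta=(\frac12,\frac12,0,\dots,0)$. This fixes the observed law and hence the policy $g$. Where $g(x)=a$, set $b=b(x)=2$ if $a=1$, and $b=1$ otherwise. With $\omega$ uniform on $[0,1]$, couple the levels so that $A(z)=a$ exactly when $\omega\le\pi_z(a)$, and $A(z)=b$ exactly when $\omega>1-\pi_z(b)$. Taking $T=\{A(1),\dots,A(m)\}$ gives $e_a=t_a$ and $e_b=t_b$. By (4),

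$$\mu_b(x)-\mu_a(x)=(1+w_b)/2-t_a\theta_a\ge(w_1+w_2)/2 .$$

If $k\le m$, perfect compliance gives $w=0$. If $k>m$, some level equals $z_a$ for at least $q+1=\lceil k/m\rceil$ treatments. Their take-ups sum to at most one, so the two smallest average at most $1/(q+1)$. The balanced instrument attains equality. ∎

### Proof of Lemma 3.2

Since $w\ne0$, we have $G(w)>0$, so $|S|\ge2$. The first two relations in (2) are the optimality conditions on the simplex. Some $a\in S$ has $0<\rho_a\le1/2$, so $0\le\lambda<1$. Multiplying the first relation by $\rho_a$ and summing gives the third. Expanding $\Gamma_w$ around $\rho$ gives

$$G(w)-\Gamma_w(\delta)=\sum_aw_a(\delta_a-\rho_a)^2+\sum_{j\notin S}(\lambda-w_j)\delta_j .\tag{5}$$

Now suppose that two widths are positive. If $\lambda>0$, then $w_a>0$ on $S$. If $\lambda=0$, every treatment of positive width has $\rho_a=1/2$, so two of them carry all the mass, and again $w_a>0$ on $S$. Thus (5) gives uniqueness. Also $\rho_a=(1-\lambda/w_a)/2$ on $S$, so $S=\{a:w_a>\lambda\}$. Summing over $S$ gives the first part of (3) and $\lambda=(|S|-2)/\sum_S1/w_a$. Substitution in $G(w)=\sum_S(w_a^2-\lambda^2)/(4w_a)$ gives the second part. ∎

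### Proof of Proposition 3.3

At $\delta=\delta^*(L)$, the gradient $U_a-w_a\delta_a$ is maximal at every $a$ in the support of $\delta$. Hence

$$\max_b(U_b-w_b\delta_b)=\sum_a\delta_a(U_a-w_a\delta_a).$$

Subtracting $\delta\cdot L$ gives $\Gamma_w(\delta)$.

For the second claim, $\mu(x)$ is within $\varepsilon(x)$ of the estimated box in the supremum norm, and the oracle loss is 2-Lipschitz in $\mu$. The loss is therefore at most $G(\hat U-\hat L)+2\varepsilon(x)$. Since $G$ is 1-Lipschitz, $G(\hat U-\hat L)\le G(U-L)+2\varepsilon(x)$. ∎

### Proof of Theorem 1

We use the following form of Hall's theorem (Artstein, 1983). A nonempty random subset $T$ of a finite set can be coupled with a variable of law $p$ that lies in $T$ if and only if $p(R)\le P(T\cap R\ne\emptyset)$ for every subset $R$.

Suppose first that all $\pi_z(a)$ are positive. Choose a partition into nonempty blocks that maximizes $\prod_zo_z$, where $o_z=\pi_z(B_z)$. For $a\in B_i$, put $e_a=\pi_i(a)/o_i$. Form $T$ by drawing one treatment from each block, independently, with probabilities $e_a$.

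Moving $a\in B_i$ to another block $B_z$ cannot increase the product. This also holds if $B_i$ becomes empty, since the product is then zero. Thus $(o_i-\pi_i(a))(o_z+\pi_z(a))\le o_io_z$, that is,

$$1-e_a\le\big(1+\pi_z(a)/o_z\big)^{-1}\qquad(a\notin B_z).$$

Fix $z$ and $R\subseteq\mathcal A$, and put $p_1=\pi_z(R\cap B_z)$ and $p_2=\pi_z(R\setminus B_z)$. Then

$$
\begin{aligned}
P(T\cap R=\emptyset)&=\prod_i\Big(1-\sum_{a\in R\cap B_i}e_a\Big)\le\Big(1-\frac{p_1}{o_z}\Big)\prod_{a\in R\setminus B_z}(1-e_a)\\
&\le\frac{1-p_1/o_z}{1+p_2/o_z}=1-\frac{p_1+p_2}{o_z+p_2}\le1-\pi_z(R),
\end{aligned}
$$

where the last step uses $o_z+p_2\le1$. So each $A(z)\sim\pi_z$ can be coupled to lie in $T$. Drawing these variables independently given $T$ shows that $e$ is a cover.

For general $\pi$, approximate it by positive first stages. Along a subsequence the partition is constant and the laws of $(T,A(\cdot))$, which live on a finite set, converge. The limit witnesses a partition cover of $\pi$.

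For the second claim, let $F_a$ be the law of $Y$ given $A=a$ under $P'$, chosen arbitrarily if $e_a=0$. Under $\pi^e$, a single level exposes a fraction $e_a$ of the population to $a$. Every compatible tuple of marginal laws therefore has the form $(e_aF_a+(1-e_a)H_a)_a$ for some laws $H_a$. Using the coupling above, draw $Y(a)$ from $F_a$ if $a\in T$ and from $H_a$ otherwise. This model has first stage $\pi$ and the given marginal laws. Its observed law $P(a,dy\mid z)=\pi_z(a)F_a(dy)$ does not depend on $H$. ∎

### Proof of Proposition 4.2 and Lemma A.5

The vector $w^*$ has $r(q+1)\ge2$ entries equal to $q/(q+1)$, and its other entries equal $(q-1)/q$. The first sum in (3) is strictly decreasing in $\lambda$ while it is positive, and it equals $r(q+1)/q^2$ at $\lambda=(q-1)/q$. So the active set consists of the large blocks if $r(q+1)\ge2q^2$, and is all of $\mathcal A$ otherwise. In both cases (3) gives (1).

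A critical treatment exists exactly when $r<m$ and $r(q+1)=2q^2$. Since $2q^2=2(q-1)(q+1)+2$, this equality forces $q+1$ to divide 2. It therefore holds exactly when $q=r=1$, which gives the condition $k=m+1\ge3$.

The maximizer $\rho^*$ for $w^*$ takes one value $\rho_+$ on the large blocks and one value $\rho_-$ on the small blocks, with $\rho_-\le\rho_+\le1/2$. If there are no small blocks, set $\rho_-=0$. With $\tau_\pm=\rho_\pm(1-\rho_\pm)$, we have $\tau_+\ge\tau_-$ and

$$V(k,m)=\tau_-(k-m)+(\tau_+-\tau_-)rq .$$

Let $e$ be any partition vector. Its $r$ largest blocks contain at least $r(q+1)$ treatments. Otherwise the $r$th largest block would have size at most $q$, and there would be fewer than $r(q+1)+(m-r)q=k$ treatments in all. Choose a set $I$ of $r(q+1)$ treatments in these blocks. Then $\sum_Ie_a\le r$ and $\sum_{\mathcal A}e_a=m$. Let $\tilde\rho$ equal $\rho_+$ on $I$ and $\rho_-$ elsewhere. This is a rearrangement of $\rho^*$, and

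$$G(1-e)\ge\Gamma_{1-e}(\tilde\rho)=\tau_-(k-m)+(\tau_+-\tau_-)\sum_{a\in I}(1-e_a)\ge V(k,m).$$

The pairs $(e,\rho)$ in Lemma A.5 form a compact set, on which $G(1-e)-V(k,m)+\chi(e,\rho)$ is continuous and nonnegative. Suppose it vanishes at $(e,\rho)$. Then $e=0$ on the support of $\rho$, which has at least two elements. By Lemma 3.2 the maximizer is unique, so $\rho=\tilde\rho$. Since all $w^*_a<1$,

$$V(k,m)=\Gamma_{1-e}(\rho)=\sum_a\rho^*_a(1-\rho^*_a)>\Gamma_{w^*}(\rho^*)=V(k,m),$$

a contradiction. ∎

### Proof of Lemma A.1

Form $N$ groups of $n'=\lfloor n/(3N)\rfloor$ observations. We construct coordinate $a$ of $\xi$ from one group.

Choose points in $(0,1)^d$ at which interpolation by polynomials of degree at most $\lceil s\rceil-1$ has a unique solution. By continuity, these points have disjoint surrounding balls in $(0,1)^d$ with the following property. For any choice of one point in each ball, the Lagrange basis exists and is bounded by a fixed constant on $[0,1]^d$.

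For each dyadic $h\in[n'^{-1/d},1]$, rescale these balls into a dyadic cube of side $h$ that contains $x$. Call $h$ good if every rescaled ball contains some $X_i$ with $Z_i=z_a$. Let $H$ be the smallest good scale. At this scale, take the first such observation in each ball, interpolate the values $Y_i\mathbf 1\{A_i=a\}$, and evaluate at $x$. If no scale is good, return 0 and set $H=1$.

The result is bounded by a constant. The selection depends only on the pairs $(X_i,Z_i)$. By Taylor's theorem and exact reproduction of polynomials, the conditional bias given these pairs is at most $CH^s$. By Assumption 2, every dyadic $h$ in the range satisfies

$$P(H>h)\le P(h\text{ is not good})\le C\exp(-cn'h^d).$$

Summing over dyadic scales gives $\mathbb EH^s\le Cn'^{-s/d}$. ∎

### Proof of Lemma A.2

Denote the signs by $\sigma_i$. Put $\tau=1/(N\epsilon)$, so that $N\tau^2\le\frac18\log(1/\epsilon)$ and $\tau\to0$ as $\epsilon\to0$. Assume $\tau\le1/2$, and define

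$$W=K\epsilon\prod_{i=1}^N(1+\tau\sigma_i),\qquad\phi=\min\{1,W\}.$$

The mean $\mathbb EW=K\epsilon(1+\tau v)^N$ lies between $K(v+\epsilon)$ and $K\epsilon\exp(v/\epsilon)$. This proves the upper bound.

Next, $\mathbb EW^2/(\mathbb EW)^2\le(1+4\tau^2)^N\le\epsilon^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\phi\ge\mathbb E\frac W{1+W}\ge\frac{(\mathbb EW)^2}{\mathbb EW+\mathbb EW^2}\ge\tfrac12\min\{\mathbb EW,\epsilon^{1/2}\}.$$

This proves the lower bound when $K(v+\epsilon)\le\epsilon^{1/2}$.

Otherwise $v\ge\epsilon^{1/2}/(2K)$ for small $\epsilon$. Chebyshev's inequality gives $\sum_i\sigma_i\ge Nv/2$ with probability at least $1-16K^2\tau\ge1/2$. On this event, the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives

$$\log W\ge v/(2\epsilon)-2\log(1/\epsilon)\ge0$$

for small $\epsilon$. Hence $\mathbb E\phi\ge1/2$. ∎

### Proof of Lemma A.3

Since $\bar D=0$, replacing $u$ by $u-\bar u$ leaves $\delta$ unchanged and at most doubles $\|u-D\|_\infty$. So assume $\bar u=0$, and put $\ell=\bar M+\lambda/2+\kappa\sum_j\gamma_j$. By (2), $w_a\rho_a=(w_a-\lambda)/2$ on $S$. Therefore

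$$U_a-w_a\delta_a=\ell+D_a-u_a\quad(a\in S),\qquad U_j-w_j\delta_j\le\ell+y_j-\lambda+w_j-\kappa\gamma_j\quad(j\notin S).$$

Also $L_a=\bar M-\lambda/2+D_a-w_a\rho_a$ on $S$, and $L_j=\bar M-\lambda/2+y_j$ off $S$. Using $\bar D=0$ and $\sum_aw_a\rho_a^2=G(w)-\lambda$, we get

$$\delta\cdot L=\ell-G(w)+\sum_{a\in S}\rho_a(D_a-u_a)+\sum_{a\in S}\frac{u_aD_a}{w_a}+\sum_{j\notin S}\gamma_jy_j .$$

Finally, $D$ is bounded and $0<w_a\le1$ on $S$, so $\sum_Su_aD_a/w_a\ge\|D\|_\infty^2-C\|u-D\|_\infty$. Substitute these relations into $\mathcal L(\delta,L)=\max_b(U_b-w_b\delta_b)-\delta\cdot L$. ∎

### Proof of Lemma A.4

In this proof $w=1-e$ and $G=G(w)$. Let $\lambda$ be as in (2), and put $\nu=(1-\lambda)/2$. Let $\theta^0_a=1/2$ on $S$ and $\theta^0_a=0$ elsewhere. By (2),

$$e_a\theta^0_a+w_a\rho_a=\nu\mathbf 1\{a\in S\},\qquad\sum_a\rho_a(e_a\theta_a^0+w_a)=\nu+G.\tag{6}$$

Divide $[0,1]^d$ into cubes $Q$ of side $h$. Fix a smooth function $\psi\ge0$ with compact support in $(0,1)^d$ that equals a constant $\psi_0>0$ on $[\frac14,\frac34]^d$. On each cube, let $f$ be $h^s$ times the rescaled copy of $\psi$. Choose $\psi$ so small that $\sum_Q\sigma_Qf\mathbf 1_Q$ has Hölder norm at most $1/4$ for all $h\le1$ and all signs $\sigma_Q$.

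We place a prior on canonical models. The signs $\sigma_Q$ are independent. For $x\in Q$ with $\sigma_Q=\pm$, we set $\theta(x)=\theta^\pm(x)$ and draw $b(x)$ from a law $\rho^\pm(x)$, using one further independent uniform variable.

Fix a learner, and let $\delta^\pm$ be the law of $\hat g(x)$ given $\sigma_Q=\pm$. The observed law does not depend on $b$, so $b(x)$ and $\hat g(x)$ are independent given $\sigma_Q$. By (4) and $\max_a\mu_a\ge\mu_{b(x)}$, the mean oracle loss at $x$ given $\sigma_Q=\pm$ is at least

$$R^\pm=\sum_a\rho_a^\pm(e_a\theta_a^\pm+w_a)-\sum_a\delta_a^\pm(e_a\theta_a^\pm+w_a\rho_a^\pm).\tag{7}$$

Taking $\theta^\pm=\theta^0$ and $\rho^\pm=\rho$ gives $\mathcal M_n(\pi)\ge G$. This proves (a) when $\chi=\chi(e,\rho)$ is zero.

*Part (a).* Suppose that $\chi>0$ is attained at treatment 1. Take uniform signs and

$$\theta^\pm=\theta^0\pm f\iota_1,\qquad\rho^\pm=\rho\pm\rho_1(\iota_1-\rho)\in\Delta .$$

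By (6), the first sum in (7) averages to $\nu+G+\chi f(x)$. The brackets in the second sum have the form $\nu\mathbf 1\{a\in S\}\pm v_a$, and $|v_a|\le1/2$ because both values lie in $[0,1]$. The second sum therefore averages to at most $\nu+\frac14\|\delta^+-\delta^-\|_1$.

Changing $\sigma_Q$ changes the law of the sample by at most $2n\int_Qf$ in total variation. Hence

$$\tfrac12(R^++R^-)\ge G+\chi f(x)-n\int_Qf .$$

Integration over $x$ gives $\mathcal M_n(\pi)\ge G+(\chi-nh^d)h^s\int\psi$. Take $1/h=\lceil(2n/\chi)^{1/d}\rceil$.

*Part (b).* Put $\beta=\min_S\rho_a$. Let $\alpha$ be a probability vector on $S$ for which $w_a\alpha_a$ equals a constant $\kappa$ on $S$. Take $\alpha_a\propto1/w_a$ if these widths are all positive, and otherwise a point mass at a treatment of width zero. Averaging the first relation in (2) under $\alpha$ gives $\sum_a\alpha_aw_a=\lambda+2\kappa$.

The *core* of a cube is its central subcube of side $h/2$. Set $\theta^\pm=\theta^0+(\frac12\pm f)\iota_j$ and $\rho^-=\rho$. Set $\rho^+=\rho+\beta(\iota_j-\alpha)$ on the cores and $\rho^+=\rho$ elsewhere. Since $w_j=\lambda$, we have $e_j\theta_j^\pm=\nu\pm y$, where $y=e_jf(x)$. From (6) and (7),

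$$R^-\ge G+y\delta_j^-\ \text{ everywhere},\qquad R^+\ge G-y\delta_j^+\ \text{ off the cores}.$$

On the cores, $y=y_0:=e_j\psi_0h^s$, and the first sum in $R^+$ equals

$$\nu+G+\beta\Big(\frac{1+\lambda}2+y_0\Big)-\beta\,\frac{1+\lambda+2\kappa}2=\nu-\beta\kappa+G+\beta y_0 .$$

The brackets in the second sum equal $\nu-\beta\kappa\ge0$ on $S$, are at most one at $j$, and vanish elsewhere. Thus $R^+\ge G+\beta y_0-\delta_j^+$ on the cores.

Take $1/h=\lceil(C_1n\log n)^{1/(2s+d)}\rceil$. Fix the other signs, and consider the log-likelihood ratio of $\sigma_Q=+$ to $\sigma_Q=-$. Under $\sigma_Q=+$, it is a sum of $n$ independent terms bounded by $Ch^s$, each with mean and second moment at most $Ch^{2s+d}$. For large $C_1$ and $n$, Bernstein's inequality shows that it exceeds one with probability at most

$$\exp\{-c/(nh^{2s+d}+h^s)\}\le1/n .$$

Changing measure and averaging over the other signs gives $\delta_j^+\le3\delta_j^-+1/n$.

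Let $P(\sigma_Q=+)=p:=y_0/6$. The bounds above show that $pR^++(1-p)R^--G$ is at least $p(\beta y_0-1/n)$ on the cores and at least $-p/n$ elsewhere. The cores have total volume $2^{-d}$, so

$$\mathcal M_n(\pi)\ge G+\frac{y_0}6\Big(2^{-d}\beta y_0-\frac1n\Big).$$

Since $y_0\asymp(n\log n)^{-s/(2s+d)}$ and $ny_0\to\infty$, the claim follows. ∎

### Proof of Theorem 2

The lower bound is Lemma A.4 with $e=t$, where $\chi>0$ because all take-ups are positive. For the upper bound, fix $x$ and write $L=L(x)$. We specify Algorithm 1 and bound its expected loss uniformly in $x$ and $P$. The same seed is used for all $x$, so $\hat g$ is measurable.

*Signs.* Let $F$ be one of the affine functions $D_a$ or $y_j$. By Lemma A.1, there is a constant $B$ with $|F(\xi_i)|\le B$ and $|F(L)|\le B$ for all of them. For each $i$, draw a sign with conditional mean $F(\xi_i)/B$. This gives $N$ i.i.d. signs whose mean $v$ satisfies

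$$|v-F(L)/B|\le C(N/n)^{s/d}.\tag{8}$$

*Active treatments.* For odd $N$, the majority of $N$ signs has mean $\Psi_N(v)$, where $\Psi_N$ is an odd polynomial with

$$\Psi_N'(0)=N\binom{N-1}{(N-1)/2}2^{1-N}\to\infty .$$

Fix $N$, independent of $n$, with $B/\Psi_N'(0)\le\gamma_0$. Let $\hat u_a$ be $B/\Psi'_N(0)$ times the majority of the signs for $D_a$. Then $|\hat u_a|\le\gamma_0$. Since $\Psi_N$ is odd, (8) gives

$$\|\mathbb E\hat u-D\|_\infty\le C\big(\|D\|_\infty^3+n^{-s/d}\big).$$

Choose $0<\eta\le\kappa\gamma_0/4$ so small that, when $\|D\|_\infty\le2\eta$, the cubic term is absorbed by $-\|D\|_\infty^2$ in Lemma A.3. The first two terms of that lemma, evaluated at $u=\mathbb E\hat u$, then total at most $Cn^{-s/d}$.

*Critical treatments.* Apply Lemma A.2 to signs for $y_j$, with $K=\max\{1,2B/(\kappa\gamma_0)\}$ and $\epsilon=C_2(n\log n)^{-s/(2s+d)}$. For large $n$, the number of signs satisfies $N/n\le CC_2^{-2}(n\log n)^{-d/(2s+d)}$. So for large $C_2$, (8) gives $|v-y_j/B|\le\epsilon$. Write $\gamma_j=\mathbb E\hat\gamma_j$.

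If $0\le y_j\le2\eta$, then $\kappa\gamma_j\ge\min\{\kappa\gamma_0/2,y_j\}=y_j$, so the $j$th summand in Lemma A.3 is nonpositive. If $y_j<0$, that summand equals

$$\gamma_j|y_j|\le K\epsilon|y_j|\exp\{1-|y_j|/(B\epsilon)\}\le KB\epsilon^2 .$$

*The pilot.* If $\Gamma_w(\delta^*(L'))=G(w)$, then $\delta^*(L')=\rho$ by uniqueness. The optimality conditions for $\delta^*(L')$ then say that, at $L'$, $M_a$ is constant on $S$ and $U_j\le\bar M+\lambda/2$ off $S$. This means that $\Phi(L')=0$. The set of pairs consisting of $L'\in[0,1]^k$ with $\Phi(L')\ge\eta$ and a corresponding maximizer is compact. By Proposition 3.3, there is therefore $\zeta>0$ such that

$$\mathcal L(\delta^*(L'),L')\le G(w)-2\zeta\qquad\text{whenever }L'\in[0,1]^k\text{ and }\Phi(L')\ge\eta .\tag{9}$$

Decrease $\zeta$ so that a change of at most $\zeta$ in $L$, in the supremum norm, changes $\Phi$ by at most $\eta$ and each noncritical $y_j$ by at most $(\lambda-w_j)/2$. Let $\hat L$ be the average of $\lfloor\sqrt n\rfloor$ vectors from Lemma A.1, clipped to $[0,1]^k$. By Hoeffding's inequality, $P(\|\hat L-L\|_\infty>\zeta)\le C\exp(-c\sqrt n)$.

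*The loss.* Condition on a pilot with $\|\hat L-L\|_\infty\le\zeta$. If $\Phi(\hat L)\ge\eta$, then the expected oracle loss is at most $G(w)$, by (9) and because $\mathcal L(\delta,\cdot)$ is 2-Lipschitz.

Otherwise $\Phi(L)\le2\eta$. Since $\delta(u,\gamma)$ is affine, the conditional law of $\hat g(x)$ is $\delta(u,\gamma)$ with $u,\gamma$ the conditional means of $\hat u,\hat\gamma$. Consider a noncritical $j\notin S$. If $\hat\gamma_j=0$, then $y_j\le\lambda-w_j$. If $\hat\gamma_j=\gamma_0$, then $y_j\ge0$ and $y_j-\lambda+w_j\le2\eta\le\kappa\gamma_0$. In both cases its summand in Lemma A.3 is nonpositive.

By that lemma, the conditional expected loss is at most $G(w)+Cn^{-s/d}$, plus $KB\epsilon^2$ for each critical treatment. The loss is at most one when the pilot fails. Averaging over the pilot and over $X$ completes the proof. ∎

### Proof of Theorem 3

*The case $k>m$.* The upper bounds follow from Theorem 2 for the balanced instrument and Proposition 4.2.

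For the lower bounds, take any $\pi$ and a partition cover $e$ from Theorem 1. By Proposition 4.2, $G(1-e)\ge V(k,m)$. By Lemma A.5, either $G(1-e)\ge V(k,m)+c/2$ or $\chi(e,\rho)\ge c/2$. In both cases Lemma A.4(a) gives $\mathcal M_n(\pi)\ge V(k,m)+c'n^{-s/d}$, with $c'>0$ independent of $\pi$.

If $k=m+1\ge3$, the partition consists of one pair and $m-1\ge1$ singletons. The uniform law on the pair maximizes $\Gamma_{1-e}$, with $G(1-e)=1/4$ and $\lambda=0$. Every singleton $j$ is critical, with $e_j=1$ and $\min_S\rho_a=1/2$. Lemma A.4(b) supplies the second term of the rate, again uniformly in $\pi$.

*The case $k\le m$.* Perfect compliance gives $L=\mu$. Average $N\asymp n^{2s/(2s+d)}$ vectors from Lemma A.1 and select the largest coordinate. The expected loss is at most $C\{N^{-1/2}+(N/n)^{s/d}\}\le Cn^{-s/(2s+d)}$.

Conversely, for any $\pi$, take the canonical model with $T=\mathcal A$, $\theta_1=\frac12+\sum_Q\sigma_Qf\mathbf 1_Q$ and $\theta_a=\frac12$ for $a>1$, in the notation of the proof of Lemma A.4. With uniform signs, the mean loss at $x$ is $\frac12f(x)(1-\delta_1^++\delta_1^-)$. Pinsker's inequality gives $|\delta_1^+-\delta_1^-|\le C(nh^{2s+d})^{1/2}$. Take $1/h=\lceil(C_3n)^{1/(2s+d)}\rceil$ with $C_3$ large, and integrate over $x$. This gives $\mathcal M_n(\pi)\ge cn^{-s/(2s+d)}$, uniformly in $\pi$. ∎
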